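# The Price of Consistency in Behaviorally Correct Learning from Informants

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is consistent if none of its hypotheses contradicts the data it is based on. In behaviorally correct learning from informants, this requirement alone costs no learning power. Mohrin showed that it remains free under eight monotonicity restrictions and asked what happens under other restrictions.

We prove that the general question is undecidable. This already holds for *Boolean restrictions*: universal statements about inclusion and finiteness of Boolean combinations of the conjectured languages and the target. All of these are semantic and delayable.

For the thirteen monotonic and cautious restrictions that Mohrin considers, each taken on its own, we give the complete answer. Consistency costs learning power exactly under cautiousness and finite cautiousness. We also settle every combination of one cautious restriction with one monotonic or strongly monotonic restriction. Finally, we show that target-cautious and cautious learners are equally powerful, although only the former can always be made consistent.

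# 1 Introduction

In *inductive inference* [Gol67], an algorithm receives more and more information about an unknown recursively enumerable (r.e.) language and answers with a sequence of programs. An *informant* eventually tells the learner, for every number, whether it belongs to the language. The learner is *behaviorally correct* (**Bc**) if all but finitely many of its programs enumerate the language [CL82].

*Learning restrictions* constrain the hypotheses along the way. A monotonic learner never retracts an element of the target. A cautious learner never moves to a proper subset of an earlier hypothesis. A consistent learner always agrees with the data seen so far.

For **Bc**-learners, consistency looks like a formality, since the data can be patched into each program. Patching may destroy other properties of the learner, however. Mohrin [Moh22] preserved eight variants of monotonicity, conjectured the same for a ninth, and left open whether any common restriction makes consistency costly. We study this question for particular restrictions and as a decision problem.

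## 1.1 Contributions

Our main result is that no algorithm can tell under which restrictions consistency is free (Theorem 6.5). From an instance $F$ of the domino problem we compute a Boolean restriction $\delta_F$ with the following properties.

- If $F$ is solvable, every $\delta_F$-learner can be replaced by a $\delta_F$-learner that is consistent on all informants.
- If $F$ is unsolvable, one fixed, uniformly decidable family of languages has a $\delta_F$-learner but no consistent one, not even a non-computable one.

Among the thirteen restrictions of [Moh22] other than consistency, exactly two make consistency costly (Corollary 5.2). This includes a proof of Mohrin's conjecture on combined weak monotonicity. Table 1 shows the price of consistency when monotonicity and cautiousness are combined (Theorem 5.3).

| | none | $\mathbf{Caut_{Tar}}$ | $\mathbf{Caut}_\infty$ | $\mathbf{Caut_{Fin}}$ | $\mathbf{Caut}$ |
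|---|---|---|---|---|---|
| none | free | free | free | costly | costly |
| $\mathbf{Mon}$, $\mathbf{Mon}^d$ or $\mathbf{Mon}^{\&}$ | free | costly | costly | costly | costly |
| $\mathbf{SMon}^d$ | free | free | costly | free | free |
| $\mathbf{SMon}$ or $\mathbf{SMon}^{\&}$ | free | free | free | free | free |

*Table 1. Consistency under the conjunction of a row and a column. The column "none" is from [Moh22].*

We also determine how the cautious restrictions relate to one another and to the six restrictions labeling the rows, which was left open in [Moh22] as well. The key step is that target-cautious learners can be made cautious (Theorem 4.2). Thus two restrictions of equal learning power can differ in whether consistency is free.

## 1.2 Related work

The closest work is [Moh22], whose setting we adopt and whose patching and poisoning techniques we build on. Aschenbach, Kötzing and Seidel [AKS18] studied explanatory learning from informants, where consistency is restrictive on its own.

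Cautiousness goes back to Osherson, Stob and Weinstein [OSW82]. Kötzing and Palenta [KP16] introduced its three variants and showed that target-cautious and cautious learning coincide for explanatory learning from text. Kötzing, Schirneck and Seidel [KSS17] investigated consistency as a normal form for restricted **Bc**-learning from text. Doskoč and Kötzing [DK20] extended this normal form to cautious learners and compared the cautious variants in that setting. Our separations show that the normal form does not carry over to informants.

Our undecidability proof reduces from Berger's domino problem [Ber66]. The idea of forcing a tiling onto structure that one is obliged to add also appears in Braunfeld's work on joint embedding for hereditary graph classes [Bra19].

# 2 Preliminaries

We fix an acceptable numbering $\varphi$ of the partial computable functions, the sets $W_e=\operatorname{dom}(\varphi_e)$, and a pairing function $\langle\cdot,\cdot\rangle$. We write $X\subseteq^*Y$ if $X\setminus Y$ is finite, and $X=^*Y$ if this holds in both directions. Two sets are *apart* if their intersection is finite.

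## 2.1 Informants

An *informant* for $L\subseteq\mathbb N$ is an infinite sequence $I$ that lists exactly the pairs $(x,1)$ with $x\in L$ and $(x,0)$ with $x\notin L$. Any order and repetitions are allowed. Its first $n$ entries form $I[n]$. For a finite sequence $\sigma$, the sets $\operatorname{pos}(\sigma)$ and $\operatorname{neg}(\sigma)$ contain the numbers labeled 1 and 0. A set is *consistent with* $\sigma$ if it contains $\operatorname{pos}(\sigma)$ and is disjoint from $\operatorname{neg}(\sigma)$.

The *canonical* informant labels $0,1,2,\dots$ in this order. We identify its prefixes with binary strings and write $L[n]$ for the prefix of length $n$.

A *learner* is a partial computable function from finite sequences to indices. Given a learner $h$ and an informant $I$ for $L$, we always write
$$H_n=W_{h(I[n])},\qquad P_n=\operatorname{pos}(I[n]),\qquad N_n=\operatorname{neg}(I[n]).$$
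If $h(I[n])$ is undefined, we put $H_n=\emptyset$. We fix finite approximations $H_n^s\subseteq[0,s]$, computable from $I[n]$ and $s$, that increase to $H_n$.

The hypotheses of a second learner $g$ are denoted by $G_n$. By the s-m-n theorem, we can define a total learner $g$ by describing how to enumerate $G_n$ from $I[n]$.

## 2.2 Learning restrictions

Each of the following restrictions demands its condition for all $s\le t$.

| Restriction | Condition |
|---|---|
| $\mathbf{Cons}$ | $H_t$ is consistent with $I[t]$ |
| $\mathbf{SMon}$ | $H_s\subseteq H_t$ |
| $\mathbf{SMon}^d$ | $H_t\subseteq H_s$ |
| $\mathbf{Mon}$ | $H_s\cap L\subseteq H_t$ |
| $\mathbf{Mon}^d$ | $H_t\setminus L\subseteq H_s$ |
| $\mathbf{WMon}$ | if $H_s$ is consistent with $I[t]$, then $H_s\subseteq H_t$ |
| $\mathbf{WMon}^d$ | if $H_s$ is consistent with $I[t]$, then $H_t\subseteq H_s$ |
| $\mathbf{Caut}$ | not $H_t\subsetneq H_s$ |
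| $\mathbf{Caut_{Tar}}$ | not $L\subsetneq H_s$ |
| $\mathbf{Caut_{Fin}}$ | if $H_t\subsetneq H_s$, then $H_t$ is infinite |
| $\mathbf{Caut}_\infty$ | if $H_t\subsetneq H_s$, then $H_t$ is finite |

A superscript $\&$ denotes the conjunction of a monotonicity restriction and its dual. This gives nine monotonic and four cautious restrictions.

Let $\delta$ be a restriction and $\mathcal L$ a class of r.e. languages. We call $h$ a *$\delta$-learner for* $\mathcal L$ if, on every informant for every $L\in\mathcal L$, it is always defined, satisfies $\delta$, and has $H_n=L$ for almost all $n$. We abbreviate the collection $[\mathbf{InfG}\delta\mathbf{Bc}]$ of classes with such a learner by $[\delta]$. A learner is *globally consistent* if it is defined and consistent on all informants.

**Definition 2.1.** Consistency is *free under* $\delta$ if every class in $[\delta]$ has a globally consistent $\delta$-learner. It is *costly under* $\delta$ if $[\mathbf{Cons}\wedge\delta]\subsetneq[\delta]$.

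We always prove one of these two alternatives. Our results therefore hold whether consistency is required globally or only on target languages.

## 2.3 Boolean restrictions

A *term* is built from set variables by union, intersection and complement. An *atom* has the form "$u\subseteq v$" or "$u$ is finite", where $u,v$ are terms.

**Definition 2.2.** A restriction is *Boolean* if it has the form
$$\forall t_1\le\dots\le t_k:\ \psi(H_{t_1},\dots,H_{t_k},L),$$
where $\psi$ is a propositional combination of atoms.

All restrictions above are Boolean, except for consistency and the three weak ones. Boolean restrictions are closed under conjunction. They depend only on the conjectured languages and the target, and they survive skipping and repeating hypotheses. Hence they are semantic and delayable in the sense of [KSS17, KP16].

# 3 General observations

We record two tools. The first allows us to describe learners on canonical informants only, as long as consistency is not required. The second identifies a family of restrictions for which patching suffices.

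**Lemma 3.1** ([AKS18]). *Let $\delta$ be Boolean. If a learner learns $\mathcal L$ under $\delta$ from canonical informants, then $\mathcal L\in[\delta]$.*

*Proof.* Run it on the longest canonical prefix determined by the data. This only skips and repeats hypotheses. ∎

**Theorem 3.2.** *Let $\delta$ be a Boolean restriction whose formula $\psi$ is a conjunction of inclusions. Then consistency is free under $\delta$.*

*Proof.* Given a $\delta$-learner $h$, let $G_n=(H_n\cup P_n)\setminus N_n$. This learner is globally consistent, and $H_n=L$ implies $G_n=L$.

Fix a target $L$, an informant for it, times $t_1\le\dots\le t_k$, and a number $x$. Choose $t\ge t_k$ with $H_t=L$. Put $t_i'=t$ if $x\in P_{t_i}\cup N_{t_i}$, and $t_i'=t_i$ otherwise. These times are non-decreasing, and $x\in G_{t_i}$ if and only if $x\in H_{t_i'}$. If $x$ violated one of the inclusions for $g$, it would therefore violate it for $h$. ∎

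# 4 Cautiousness

We first make two of the cautious variants consistent. We then compare the learning power of all four, and finally show that consistency is costly under the other two.

**Theorem 4.1.** *Consistency is free under $\mathbf{Caut_{Tar}}$ and under $\mathbf{Caut}_\infty$.*

*Proof.* Given $h$, let $G_n$ be the union of $P_n$ and all $H_n^s$ that are consistent with $I[n]$. This learner is globally consistent. If $H_n$ is consistent with $I[n]$, then $G_n=H_n$. Otherwise $G_n$ is finite. This preserves convergence and $\mathbf{Caut}_\infty$. In either case $G_n=P_n$ or $G_n\subseteq H_n$, which preserves $\mathbf{Caut_{Tar}}$. ∎

## 4.1 Comparing the variants

**Theorem 4.2.** *We have $[\mathbf{Caut}]=[\mathbf{Caut_{Tar}}]=[\mathbf{Caut_{Fin}}]\cap[\mathbf{Caut}_\infty]$.*

*Proof.* Cautiousness implies $\mathbf{Caut_{Fin}}$ and $\mathbf{Caut}_\infty$. Given one learner of each of these two kinds, intersect their hypotheses. The first never conjectures a proper superset of a finite target, and the second never does so for an infinite target. So the resulting learner is target-cautious.

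It remains to make a target-cautious learner $h$ cautious. By Theorem 4.1, we may assume $P_n\subseteq H_n$.

**Construction.** Let $G_n^0=P_n$. For $s\ge1$, define $G_n^s$ by recursion on $n$. Call $n$ *active at* $s$ if $P_n\not\subseteq G_m^s$ for all $m<n$.

- If $n$ is active at $s$, let $G_n^s=P_n\cup H_n^s$.
- Otherwise, consider the sets $G_m^s$ with $m<n$ that contain $G_n^{s-1}$. Let $G_n^s$ be the first inclusion-maximal one. If there is none, let $G_n^s=G_n^{s-1}$.

By induction on $n$, the sets $G_n^s$ increase with $s$, and an inactive index stays inactive. Moreover,
$$P_n\subseteq G_n^s\subseteq P_n\cup[0,s],\qquad G_n^s\subseteq H_j\ \text{ for some }j\le n.\tag{1}$$
Let $G_n=\bigcup_sG_n^s$. This enumeration depends only on $I[n]$.

Call $a$ a *root* if it is always active. Then $G_a=H_a$, and $P_a\not\subseteq G_m$ for all $m<a$. If $n$ is not a root and $G_n$ is infinite, then $G_n^s=G_m^s$ for some fixed $m<n$ and infinitely many $s$, so $G_n=G_m$. By induction, every infinite $G_n$ equals $G_a$ for a root $a\le n$.

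**Cautiousness.** Suppose $m<n$ and $G_n\subseteq G_m$.

If $G_n$ is finite, then for all large $s$ the index $n$ is inactive and $G_n^{s-1}=G_n^s=G_n\subseteq G_m^s$. Maximality gives $G_m^s=G_n$, so $G_m=G_n$.

If $G_n$ is infinite, then $G_m=G_a$ and $G_n=G_b$ for roots $a,b\le n$. Both sets contain $P_n\supseteq P_a\cup P_b$. This forces $a=b$, so again $G_m=G_n$.

**Convergence.** Fix an informant for a target $L$. Only finitely many $H_j$ differ from $L$, and none of these contains $L$. Choose $n_1$ larger than their indices such that none of them contains $P_{n_1}$. By (1), $G_n\subseteq L$ for $n\ge n_1$. Since $g$ is cautious, it suffices to find one $m$ with $G_m=L$.

Suppose there is none. Then $L$ is infinite, and every root $a$ has $H_a\ne L$. Consequently all roots are below $n_1$, no $G_m$ contains $L$, and $G_n$ is finite for $n\ge n_1$.

Choose $n_2\ge n_1$ with $P_{n_2}\not\subseteq G_m$ for all $m<n_1$. Choose $s\ge1$ with $G_m^s=G_m$ for $n_1\le m<n_2$. By (1), an index is active at $s$ if it brings a new positive datum greater than $s$. So there is a least $n\ge n_2$ that is active at $s$. Put
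$$\mathcal C=\{G_m^s\mid n_1\le m<n\}.$$

We claim that $G_m^t\in\mathcal C$ whenever $t\ge s$ and $n_1\le m<n$. For $m<n_2$ the set no longer changes. For $n_2\le m<n$ the index is inactive, so its set changes only by copying some $G_{m'}^t$ with $m'<m$. That set contains $P_{n_2}$, so $m'\ge n_1$. The claim follows by induction on $t$ and $m$.

Neither a member of $\mathcal C$ nor a set $G_m$ with $m<n_1$ contains $P_n$. Hence $n$ is a root, contradicting $n\ge n_1$. ∎

**Corollary 4.3.** *The collections $[\mathbf{Caut_{Fin}}]$ and $[\mathbf{Caut}_\infty]$ are incomparable and properly contain $[\mathbf{Caut}]$. Each of these three properly contains $[\mathbf{SMon}]$ and is incomparable with each of $[\mathbf{SMon}^d]$, $[\mathbf{Mon}^{\&}]$, $[\mathbf{Mon}]$ and $[\mathbf{Mon}^d]$.*

*Proof.* We use two classes from [Moh22]. The cofinite sets are learned under $\mathbf{SMon}^d\wedge\mathbf{Caut_{Fin}}$ by conjecturing $\mathbb N\setminus N_n$. The class of $\mathbb N$ and its finite initial segments is learned from canonical informants under $\mathbf{SMon}^d\wedge\mathbf{Caut}_\infty$ by switching from $\mathbb N$ to $P_n$ at the first negative datum.

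Any learner for either class conjectures $\mathbb N$ on some string $1^n$, which extends to another target. So the first class is not in $[\mathbf{Caut}_\infty]$ and the second is not in $[\mathbf{Caut_{Fin}}]$.

Lemma 6.3 below gives a class in $[\mathbf{Caut}]$ outside $[\mathbf{Mon}]\cup[\mathbf{Mon}^d]$. The claims follow because, for successful learners, $\mathbf{SMon}$ implies $\mathbf{Caut}\wedge\mathbf{Mon}$ and $\mathbf{SMon}^d$ implies $\mathbf{Mon}^{\&}$. ∎

## 4.2 Separation from consistent learning

**Theorem 4.4.** *Consistency is costly under $\mathbf{Caut}$.*

*Proof.* Let $A$ be a simple set [Pos44], that is, an r.e. set whose complement is infinite but has no infinite r.e. subset. Let
$$\mathcal L=\{A\}\cup\{D\mid D\text{ finite},\ D\not\subseteq A\}.$$
Consider the learner that enumerates $P_n$, and also all of $A$ once it finds $P_n\subseteq A$. It conjectures $A$ first and then, possibly, increasing finite sets not contained in $A$. So $\mathcal L\in[\mathbf{Caut}]$.

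Suppose $g$ is a consistent cautious learner for $\mathcal L$. Choose $m$ with $W_{g(A[m])}=A$, let $D=A\cap[0,m)$, and pick $a\in A$ with $a\ge m$. For $n>a$, the string $D[n]$ extends $A[m]$. It is also a prefix of the target $D\cup\{y\}$ for every $y\notin A$ with $y\ge n$. So $B_n=W_{g(D[n])}$ is defined and consistent with $D[n]$.

Since $a\notin B_n$, cautiousness yields some $y\in B_n\setminus A$. Consistency gives $y\ge n$. Now $D\cup\{y\}$ is a target that extends $D[n]$ and is contained in $B_n$, so cautiousness gives $B_n=D\cup\{y\}$. Thus $\bigcup_{n>a}(B_n\setminus D)$ is an infinite r.e. set disjoint from $A$, a contradiction. ∎

A finitely cautious learner could escape this argument by conjecturing an infinite subset of $A$. The next construction turns such conjectures into mistakes.

**Theorem 4.5.** *Consistency is costly under $\mathbf{Caut_{Fin}}$.*

*Proof.* A *pair* is a set $\{4j+1,4j+3\}$. A *departure* is a binary string whose last position is its first even position carrying a 0. Computably assign infinitely many pairs to each departure, using no pair twice. To *mark* a string means to append a 1 at the next even position, with a 0 in between if necessary.

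We enumerate a set $A$ that contains all even numbers. For each departure $\alpha$, with last position $2\langle e,m\rangle$, run the following process. Obtain $\tau_0$ by marking $\alpha$. Round $i$ proceeds as follows.

1. Choose a pair $R_i$ assigned to $\alpha$ whose elements are at least $|\tau_i|$.
2. Enumerate $B_i=W_{\varphi_e(\tau_i)}$. Put into $A$ the first element of $R_i$ that appears, if any.
3. If a number $w\ge|\tau_i|$ outside $R_i$ appears, end the round and put all of $R_i$ into $A$. Extend $\tau_i$ past $w$ and $R_i$, with new ones exactly at $R_i$. Mark the result to obtain $\tau_{i+1}$.

Define the uniformly r.e. sets
$$E_\alpha=\bigcup_{\text{round }i\text{ starts}}R_i\ \cup\bigcup_{\text{round }i\text{ ends}}\operatorname{pos}(\tau_i).$$
If all rounds end, $E_\alpha$ is infinite and has characteristic sequence $\bigcup_i\tau_i$. If round $i$ never ends, $E_\alpha$ is finite, contains an element of $R_i\setminus A$, and lacks the last positive position of $\tau_i$.

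Let $\mathcal L$ consist of $A$, all infinite $E_\alpha$, and all sets $\operatorname{pos}(\tau_i)\cup\{z\}$ where round $i$ of some process starts but never ends and $z\in R_i\setminus A$.

On canonical informants, conjecture $A$ until a departure $\alpha$ has been read, and then conjecture $E_\alpha$. Switch to the positive data once the two elements of some pair beyond $\alpha$ have received different labels. On infinite targets this learner is eventually correct and has only infinite hypotheses. On a finite target $T$ it conjectures $A,E_\alpha,T$, where $E_\alpha\not\subseteq A$, $T\not\subseteq A$ and $T\not\subseteq E_\alpha$. Hence $\mathcal L\in[\mathbf{Caut_{Fin}}]$.

Suppose $\varphi_e$ is a consistent $\mathbf{Caut_{Fin}}$-learner for $\mathcal L$. Choose $m$ such that it conjectures $A$ on $A[2\langle e,m\rangle]$, and consider the process for $\alpha=A[2\langle e,m\rangle]\,0$. All its strings satisfy $\operatorname{pos}(\tau_i)\subseteq A$.

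If all rounds end, each $B_i$ contains a number $w\notin E_\alpha$, so $E_\alpha$ is not learned. Hence some round $i$ never ends. Let $D=\operatorname{pos}(\tau_i)$. As $\tau_i$ extends to a target, consistency gives $D\subseteq B_i\subseteq D\cup R_i$. By finite cautiousness, $B_i\not\subseteq A$, so $B_i$ contains some $z\in R_i\setminus A$.

This $z$ was not the first element of $R_i$ to appear, so $B_i=D\cup R_i$. But then $B_i$ properly contains the finite target $D\cup\{z\}$, whose canonical informant extends $\tau_i$. This contradicts finite cautiousness. ∎

# 5 Monotonicity

Mohrin [Moh22] proved that consistency is free under all monotonicity restrictions other than $\mathbf{WMon}^{\&}$. We settle this last case using his suggestion of remembering poisoned hypotheses. We then combine monotonicity with cautiousness.

**Theorem 5.1.** *Consistency is free under $\mathbf{WMon}^{\&}$.*

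*Proof.* Let $h$ be a $\mathbf{WMon}^{\&}$-learner. Put $c_n=2$ if $H_n\cap N_n\neq\emptyset$, put $c_n=1$ if $H_n$ is consistent with $I[n]$, and put $c_n=0$ otherwise. Let $q_0=c_0$ and
$$q_{n+1}=\begin{cases}0,&\text{if }q_n=0\text{ and }P_{n+1}=P_n,\\2,&\text{if }q_n=2\text{ and }N_{n+1}=N_n,\\c_{n+1},&\text{otherwise.}\end{cases}$$
Let $G_n$ be $P_n$, $H_n$ or $\mathbb N\setminus N_n$ according as $q_n$ is 0, 1 or 2. As $q_n=1$ implies $c_n=1$, these hypotheses are always consistent.

Each $c_n$ has a non-decreasing computable approximation. So does each $q_n$, because the recursion is monotone in $q_n$ and $c_{n+1}$. To enumerate $G_n$, list $P_n$, add $H_n\setminus N_n$ when the approximation reaches 1, and add $\mathbb N\setminus N_n$ when it reaches 2.

On a target, suppose $G_s$ is consistent with $I[t]$, where $s\le t$. If $q_s=0$, then $P_t=P_s$. If $q_s=2$, then $N_t=N_s$. If $q_s=1$, then $H_u=H_s$ and $c_u=1$ for $s\le u\le t$. In each case $q_t=q_s$ and $G_t=G_s$.

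Finally, from some time on we have $H_n=L$ and $c_n=1$. After that, either $q_n$ reaches 1 and stays there, or it is constantly 0 with $P_n=L$, or it is constantly 2 with $\mathbb N\setminus N_n=L$. So $g$ learns $L$. ∎

Together with Mohrin's result and Theorems 4.1, 4.4 and 4.5, this gives the following.

**Corollary 5.2.** *Among the nine monotonic and four cautious restrictions, consistency is costly under $\mathbf{Caut}$ and $\mathbf{Caut_{Fin}}$ and free under the other eleven.*

**Theorem 5.3.** *All entries of Table 1 hold.*

*Proof.* The row and the column labeled "none" follow from Theorems 3.2, 4.1, 4.4 and 4.5.

**The second row.** Let $A$ be the set of even numbers. For $n<m$ put
$$\begin{aligned}B_n&=A\cup\{2n+1\},&C_{n,m}&=(B_n\cap[0,2m))\cup\{2m+1\},\\D_n&=(A\cap[0,2n))\cup\{2n+1\},&D_{n,m}&=D_n\cup(A\cap[2m,\infty)).\end{aligned}$$
Both $\mathcal L_1$ and $\mathcal L_2$ contain $A$ and all $B_n$ and $C_{n,m}$. In addition, $\mathcal L_1$ contains all $D_n$, and $\mathcal L_2$ contains all $D_{n,m}$.

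On canonical informants, conjecture $A$ until the first odd positive datum $2n+1$. If $2n$ was positive, conjecture $B_n$, and switch to $C_{n,m}$ on a second odd positive datum $2m+1$. If $2n$ was negative, the learner for $\mathcal L_1$ switches to $D_n$. The learner for $\mathcal L_2$ instead waits for the next positive datum $2m$ and switches to $D_{n,m}$. Both learners satisfy $\mathbf{Mon}^{\&}\wedge\mathbf{Caut}$, and hence every conjunction in this row.

Let $g$ be a consistent learner for either class. Choose $n$ such that $g$ conjectures $A$ on $A[2n]$. Let $\sigma$ be $A[2n]$ followed by $(2n+1,1)$, and let $X=W_{g(\sigma)}$. Consistency gives $D_n\subseteq X$.

If $g$ satisfies $\mathbf{Mon}$, the target $B_n$ forces $A\subseteq X$. If $g$ satisfies $\mathbf{Mon}^d$, extend $\sigma$ by data for $B_n$ until $g$ conjectures $B_n$. For large $m$ these data also fit $C_{n,m}$, so $B_n\setminus C_{n,m}\subseteq X$.

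In both cases $X$ contains almost all even numbers. It thus properly contains $D_n$ and, for large $m$, also $D_{n,m}$. Both sets are consistent with $\sigma$. On $\mathcal L_1$ this violates $\mathbf{Caut_{Tar}}$, $\mathbf{Caut_{Fin}}$ and $\mathbf{Caut}$. On $\mathcal L_2$ it violates $\mathbf{Caut}_\infty$.

**The free entries of the last two rows.** Use the patched learner of Theorem 3.2, which preserves the restriction labeling the row. For successful learners, $\mathbf{SMon}$ implies all cautious variants. Under $\mathbf{SMon}^d$ with $\mathbf{Caut_{Tar}}$ or $\mathbf{Caut}$, all hypotheses equal $L$. Under $\mathbf{SMon}^d\wedge\mathbf{Caut_{Fin}}$, either all equal $L$ or all are infinite. Patching preserves these properties.

**The remaining entry.** Consider $\mathbb N$ together with all sets $[0,n)\cup\{m\}$ for $m>n$. On canonical informants, conjecture $\mathbb N$ until a positive datum follows a negative one, and then conjecture the positive data. This satisfies $\mathbf{SMon}^d\wedge\mathbf{Caut}_\infty$.

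A consistent $\mathbf{SMon}^d$-learner must contain every target that fits the data. It therefore conjectures $\mathbb N$ on $1^n$ and $\mathbb N\setminus\{n\}$ on $1^n0$, violating $\mathbf{Caut}_\infty$. ∎

# 6 Undecidability

An inconsistent learner can keep a refuted hypothesis until it knows a good replacement. A consistent learner has to conjecture something in the meantime. We design restrictions under which these intermediate hypotheses must spell out a tiling.

Let $r\ge1$, and let $F$ be a set of binary $r\times r$ matrices. A binary matrix *avoids* $F$ if none of its contiguous $r\times r$ blocks is in $F$. We call $F$ *solvable* if some infinite matrix $(x(i,j))_{i,j\ge1}$ avoids it. We use three standard facts.

1. By König's lemma, $F$ is solvable if and only if arbitrarily large square matrices avoid it. In particular, unsolvability is r.e.
2. A solvable $F$ has a solution $x$ that is the pointwise limit of a computable sequence $(x_s)$. Take the leftmost infinite path through the computable binary tree of partial solutions.
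3. Solvability is undecidable. This is the binary form of Berger's theorem that it is undecidable whether a finite set of Wang tiles tiles the plane [Ber66].

For the passage to binary matrices, represent tile $t\in\{1,\dots,q\}$ by a square of side $q+4$, with ones exactly at $\{0,1\}^2$ and at $(t+2,t+2)$. Forbid all blocks of side $3(q+4)$ that do not occur in the image of a correctly tiled $4\times4$ square. The $2\times2$ squares of ones then enforce alignment.

Now consider a hypothesis sequence on an informant for $L$. A *track* $T_0,\dots,T_\ell$ consists of infinite, pairwise apart hypotheses, made at times $t_0\le\dots\le t_\ell$, such that
$$T_i\cap L\not\subseteq T_{i+1}\qquad\text{for }1\le i<\ell.$$
So consecutive members after $T_0$ violate monotonicity. For $1\le i<\ell$, a hypothesis $X$ *fills gap* $i$ if it is made at a time in $[t_i,t_{i+1}]$ and satisfies $T_i\not\subseteq X$ and $X\not\subseteq T_{i+1}$.

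**Definition 6.1.** The restriction $\delta_F$ consists of three requirements.

- **(R1)** Every hypothesis other than $L$ is infinite and apart from $L$.
- **(R2)** If $X$ fills gap 1 of a track $T_0,T_1,T_2$, then $X\cap T_1$ is infinite.
- **(R3)** Let $T_0,\dots,T_r$ and $T'_0,\dots,T'_{r+1}$ be tracks, the first ending no later than the second begins. Let $X_j$ fill gap $j$ of the second, for $1\le j\le r$. Then the $r\times r$ matrix whose entry $(i,j)$ is the truth value of $T_i\subseteq^*X_j$ is not in $F$.

Each requirement quantifies universally over a fixed number of times in a fixed order. Hence $\delta_F$ is Boolean, and its formula can be computed from $F$.

## 6.1 From a tiling to consistent learners

The learner we are given may already fill some gaps, in a way that extends to no solution. We therefore have to detect and overwrite its fillers without discarding the correct hypothesis forever.

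**Lemma 6.2.** *If $F$ is solvable, consistency is free under $\delta_F$.*

*Proof.* Let $x=\lim_sx_s$ be a solution as in fact 2, and let $h$ be a $\delta_F$-learner for $\mathcal L$.

**Epochs.** On an arbitrary informant, we divide time into epochs starting at $0=n_0<n_1<\cdots$. The *candidate* of epoch $b$ is $C_b=H_{n_b}$. Epoch $b$ is *spoiled* if

- $C_b\cap N_{n_b}\ne\emptyset$, or
- for some $a<b$, we have $C_a\cap N_{n_b}\ne\emptyset$ and $C_a\cap C_b$ contains a number greater than $n_b$.

Let $n_{b+1}$ be the least $n>n_b$ at which the $n$-step approximations of the candidates show that epoch $b$ is spoiled or that $C_b\cap N_n\neq\emptyset$. If there is no such $n$, epoch $b$ is the last. The epoch containing $n$ can be computed from $I[n]$.

A time $n$ in epoch $b$ is *bad* if the epoch is spoiled or $C_b\cap N_n\ne\emptyset$. Otherwise it is *good*. Badness is semidecidable, and every epoch containing a bad time ends.

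Let $S_1,S_2,\dots$ be the candidates of the unspoiled epochs, in order. Epoch 0 is unspoiled. For $n$ in epoch $b$, let $k(n)$ be the number of unspoiled epochs among $0,\dots,b$. The function $k$ is non-decreasing. Among the times with a given value of $k$, the good ones come first.

**The learner.** For a candidate $C$, let $C^-$ consist of every second element of a fixed repetition-free enumeration of $C$. Define
$$J_k=\bigcup_{\substack{i\le k\\x(i,k)=1}}S_i\ \cup\bigcup_{\substack{i\le k\\x(i,k)=0}}S_i^-.$$

For $n$ in epoch $b$, enumerate $G_n$ as follows. List $P_n$, and then list $C_b\setminus N_n$ until $n$ is found to be bad. From then on, at each stage $s$, guess $J_{k(n)}$ by using $x_s$ for $x$ and treating the epochs up to $b$ as unspoiled unless they have been seen to be spoiled. List the part of the guessed set that appears within $s$ steps, omitting $N_n$.

This learner is globally consistent. The guesses are correct from some stage on, and the earlier stages contribute finitely many numbers. Hence
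$$G_n=S_{k(n)}\cup P_n\ \text{ for good }n,\qquad G_n=^*J_{k(n)}\ \text{ for bad }n.\tag{2}$$

**Convergence.** Fix an informant for $L\in\mathcal L$. Only finitely many $H_n$ differ from $L$. By (R1), their intersections with $L$ have a common finite bound. Every candidate containing a negative datum is one of these hypotheses. Therefore an epoch that starts late enough has candidate $L$, is unspoiled, and never ends.

So there is a last epoch, and it has no bad time. Its candidate, say $S_m$, is a subset of $L$, and (R1) gives $S_m=L$. By (2), $g$ learns $L$. Note that every bad time $n$ has $k(n)<m$.

**Structure of the hypotheses.** Let $i<j\le m$. The epoch of $S_i$ ended because $S_i$ contains a negative datum. This datum was available when the unspoiled epoch of $S_j$ began. Using (R1) and the two conditions for being spoiled, we get
$$S_i\text{ is infinite},\qquad S_i\not\subseteq S_j,\qquad S_i\text{ and }S_j\text{ are apart}.\tag{3}$$
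For $k<m$, the set $J_k$ is thus infinite and apart from $L=S_m$. With (2) and (3), this proves (R1) for $g$. Since both $S_i^-$ and $S_i\setminus S_i^-$ are infinite for $i<m$, we also have
$$S_i\subseteq^*J_k\iff x(i,k)=1\qquad(i\le k<m).\tag{4}$$
Finally, $J_k$ contains $S_1^-,\dots,S_k^-$. So a hypothesis of $g$ made at a bad time has infinite intersection with every earlier hypothesis of $g$.

**Tracks of $g$.** Let $T_0,\dots,T_\ell$ be a track of $g$ at times $t_0,\dots,t_\ell$, and put $k_i=k(t_i)$. By the last observation, $t_1,\dots,t_\ell$ are good. Hence $T_i=S_{k_i}\cup P_{t_i}$ for $i\ge1$, and apartness gives $k_1<\dots<k_\ell$. Also $k_1>1$, since otherwise $t_0$ would be good and $T_0\subseteq T_1$.

Let $1\le i<\ell$. An element of $T_i\cap L$ outside $T_{i+1}$ cannot belong to $P_{t_i}$. Thus $S_{k_i}\cap L\not\subseteq S_{k_{i+1}}$, and $S_1,S_{k_i},S_{k_{i+1}}$ is a track of $h$. By (3), any $S_j$ with $k_i<j<k_{i+1}$ would fill its gap while being apart from $S_{k_i}$. This contradicts (R2) for $h$. Therefore
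$$k_{i+1}=k_i+1.$$

A hypothesis made at a good time in $[t_i,t_{i+1}]$ now either contains $T_i$ or is contained in $T_{i+1}$. So any $X$ filling gap $i$ is made at a bad time. Good times precede bad times with the same value of $k$, so this time has value $k_i$, and $X=^*J_{k_i}$. This proves (R2) for $g$.

In the situation of (R3), there are consequently $a,b\ge0$ with $T_i=^*S_{a+i}$ and $X_j=^*J_{b+j}$, where $a+i\le b+j<m$ for $1\le i,j\le r$. By (4), the matrix in question is $(x(a+i,b+j))_{1\le i,j\le r}$. It is not in $F$, so (R3) holds. ∎

## 6.2 From a consistent learner to a tiling

Fix infinite, pairwise disjoint, uniformly decidable sets $Z_{-1},Z_0,Z_1,\dots$. For numbers
$$d_1<u_1<d_2<u_2<\dots<d_m<u_m,\qquad d_i\in Z_{i-1},\quad u_i\in Z_{i-2},$$
define $K_0=Z_0$ and
$$K_i=\big(K_{i-1}\cap[0,d_i)\big)\cup\{u_i\}\cup\big(Z_i\cap(u_i,\infty)\big).$$
Let $\mathcal K$ be the class of all sets $K_m$ obtained in this way, for $m\ge0$. It is uniformly decidable and does not depend on $F$.

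We have $K_i=^*Z_i$. The first difference between $K_{i-1}$ and $K_i$ is $d_i\in K_{i-1}\setminus K_i$, and all later sets agree with $K_i$ below $d_{i+1}$. Moreover,
$$K_i\cap K_m\not\subseteq K_j\iff j=i+1\qquad(0\le i<j<m).\tag{5}$$
Indeed, $u_{i+2}$ is a witness for $j=i+1$. Now let $j\ge i+2$. Below $d_{j+1}$, the sets $K_m$ and $K_j$ agree. From $d_{j+1}$ on, $K_i$ lies in $Z_i$, while $K_m$ lies in the union of the $Z_l$ with $l\ge j-1>i$. So there is no witness.

**Lemma 6.3.** *For every $F$, we have $\mathcal K\in[\delta_F\wedge\mathbf{Caut}]$. Furthermore, $\mathcal K\notin[\mathbf{Mon}]\cup[\mathbf{Mon}^d]$.*

*Proof.* On canonical informants, start with $K_0$. When the current hypothesis $K_{i-1}$ is first contradicted, record the position as $d_i$. Keep the hypothesis until the next positive datum, which is $u_i$, and then switch to $K_i$.

On target $K_m$ the hypotheses are $K_0,\dots,K_m$, with repetitions. They are infinite and pairwise apart, which gives (R1) and cautiousness. By (5), every gap of a track lies between some $K_i$ and $K_{i+1}$, so no hypothesis fills it. Hence (R2) and (R3) hold vacuously, and Lemma 3.1 applies.

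By choosing $d_1$ and then $d_2$ large enough, we can make any learner for $\mathcal K$ conjecture $K_0$ and then $K_1$ on the canonical informant for $K_2$. This violates $\mathbf{Mon}$ by (5). It violates $\mathbf{Mon}^d$ because $K_1\setminus K_2\not\subseteq K_0$. ∎

**Lemma 6.4.** *Suppose a function $g$, computable or not, learns $\mathcal K$ from canonical informants under $\mathbf{Cons}\wedge\delta_F$. Then $F$ is solvable.*

*Proof.* Fix $n\ge r$ and put $m=2n+2$. We choose the parameters of $K_1,\dots,K_m$ successively.

Given $K_i$, choose $t_i$ larger than all parameters so far with $W_{g(K_i[t_i])}=K_i$. Choose $d_{i+1}\in Z_i$ with $d_{i+1}\ge t_i$. Let $X_i$ be the hypothesis of $g$ on the string $K_i[d_{i+1}]\,0$.

This string extends to a target, and all targets are infinite. So $X_i$ is infinite by (R1). By consistency it omits $d_{i+1}$, so $K_i\not\subseteq X_i$. Pick $w\in X_i$ with $w>d_{i+1}$, and then $u_{i+1}\in Z_{i-1}$ with $u_{i+1}>w$. Then $w\notin K_{i+1}$, so $X_i\not\subseteq K_{i+1}$.

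All strings used are prefixes of the canonical informant for $K_m$. By (5), the hypotheses $K_0,\dots,K_{m-1}$ form a track on this informant, and $X_i$ fills gap $i$ for $1\le i\le m-2$.

For $1\le i,j\le n$, let $y(i,j)$ be the truth value of $K_i\subseteq^*X_{n+j}$. Given $0\le a,b\le n-r$, apply (R3) to the tracks
$$K_a,\dots,K_{a+r}\qquad\text{and}\qquad K_{n+b},\dots,K_{n+b+r+1}.$$
It shows that $(y(a+i,b+j))_{1\le i,j\le r}\notin F$. Thus $y$ avoids $F$. Since $n$ was arbitrary, $F$ is solvable. ∎

**Theorem 6.5.** *Consistency is free under $\delta_F$ if $F$ is solvable, and costly otherwise. Hence it is undecidable, given the formula of a Boolean restriction $\delta$, whether*
$$[\mathbf{InfG}\,\mathbf{Cons}\,\delta\,\mathbf{Bc}]=[\mathbf{InfG}\,\delta\,\mathbf{Bc}].$$
*The set of formulas for which equality holds is not even r.e. The same is true for global consistency.*

*Proof.* The first sentence follows from Lemmas 6.2, 6.3 and 6.4. Solvability is undecidable and its complement is r.e., so solvability is not r.e. The map $F\mapsto\delta_F$ reduces it to both versions of the problem. ∎

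**Corollary 6.6.** *If ZFC is consistent, there is a Boolean restriction under which consistency of learners is free, but not provably so in ZFC.*

*Proof.* ZFC proves Theorem 6.5 and every true instance of unsolvability. So the instances $F$ for which it proves freeness under $\delta_F$ form an r.e. set of solvable instances. This set must miss a solvable instance. ∎

# 7 Further research

Theorem 6.5 gives a lower bound only. It would be interesting to know whether the Boolean restrictions under which consistency is costly can be enumerated. Such an enumeration would have to cover both the combinatorial obstruction of Lemma 6.4 and computability arguments such as Theorem 4.4.

The restrictions $\delta_F$ mention intersections and finiteness. We do not know whether the problem becomes decidable when the only atoms are inclusions between single hypotheses and the target.

Among the standard restrictions, we have not treated $\mathbf{Caut_{Tar}}\wedge\mathbf{Caut_{Fin}}$, nor conjunctions of weak monotonicity with restrictions from the other groups.
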